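# Sharp $\mathcal L_2$ bounds for cross-validated penalized regression with any number of folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hong and Fisher (2016) bound the squared $\mathcal L_2$-distance between a cross-validated penalized regression and OLS. Their bound is of order at least $\sqrt{p/n}$, and it is void when a fold has fewer than $p$ observations. We replace it by a deterministic inequality of the optimal order $p/n$, valid for every penalty and every number of folds $K$. For convex penalties, we then show that cross-validation matches the best candidate up to a factor $1+\delta$ and a remainder of order $\sigma^2\min\{K,p^{1/3}\}/n$, apart from logarithms of the grid size. For the estimator refitted on the full sample, the remainder is of order $\sigma^2(p^{1/3}+p/K^2)/n$. These two results assume Gaussian errors and sub-Gaussian covariates, allow $p$ to be proportional to $n$, and include leave-one-out. Both orders are attained, and convexity cannot be dropped.

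## 1 Introduction

Penalized regressions are usually tuned by cross-validation. Xu, Hong and Fisher (2016), XHF below, call this **generalization error minimization** (GEM). They study it through the empirical training error (eTE) and the empirical generalization error (eGE). Their main result for regression, their Theorem 3, concerns $n\ge p$. In the notation of Section 2, its cross-validation case reads

$$
\frac1K\sum_{q}\|b^{*q}-b^q_{OLS}\|^2\le\frac1{\rho^*}\left(\Big|\frac{\mathrm{eTE}(0)}{1-\sqrt\epsilon}-\mathrm{eGE}(0)\Big|+\frac4n\sum_q\|(e_s^q)^TX_s^q\|_\infty\|b^q_{OLS}\|_1+\varsigma\right).\tag{1}
$$

Here $e_s^q$ is the OLS test residual, $\varsigma$ is a tail term, and $\epsilon\ge(p/n_t)\ln(en_t/p)$. The constant $\rho^*$ is the smallest eigenvalue of the test-fold Gram matrices. XHF deduce consistency when $p$ is small relative to the fold size.

For small $p/n$, the first term in (1) alone is of order $\sigma^2\sqrt\epsilon$. The second grows with the coefficients, and $\rho^*=0$ as soon as $K>n/p$. This leaves three questions. How far from OLS can GEM really move? How close does it come to the best candidate? How many folds does it need? We answer all three.

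### 1.1 Approaches to the analysis of cross-validation

General oracle inequalities treat each fold as a separate test set (Wegkamp, 2003; van der Vaart et al., 2006; Lecué and Mitchell, 2012). With $m$ candidates, their remainder is of order $K\ln m/n$ at best, which says nothing about leave-one-out. Feng and Simon (2019) extend this approach to continuous hyperparameters. Li (1987) proves asymptotic optimality of leave-one-out for linear estimators. Chetverikov et al. (2021) obtain nearly optimal rates for the sparse lasso with fixed $K$, allowing $p>n$.

Other work studies leave-one-out and its approximations when $p$ is proportional to $n$ (Rahnama Rad et al., 2020; Zou et al., 2025; Bellec, 2026). Its main concern is estimating the prediction error, where sampling noise of order $n^{-1/2}$ cannot be avoided.

Closest in method are Bellec and Zhang (2021), who analyse tuning by Stein's unbiased risk estimate in the Gaussian sequence model. They use the variance of a Gaussian divergence. For Lipschitz estimators in dimension $p$, their worst-case remainder corresponds to $\sigma^2\sqrt p/n$. We also represent the noise in the criterion as a divergence.

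### 1.2 Major results and contribution

The **first contribution** is a sharp form of (1). The squared distance to OLS is at most the gap between the eGE and the eTE of OLS, with no further terms (Theorem 2). This gap is of order $\sigma^2p/n$.

The **second contribution** is an oracle inequality for all convex penalties and all $K$ (Theorem 3). The factor $K$ in the classical remainder stops growing at $p^{1/3}$. For leave-one-out with $p$ proportional to $n$, the remainder is $n^{-2/3}$ up to logarithms.

The **third contribution** is a set of matching lower bounds (Theorem 4). To our knowledge, the exponent $1/3$ is new in both directions.

The **fourth contribution** concerns the choice of $K$. The refitted estimator attains its best worst-case order exactly when $K$ is at least of order $p^{1/3}$.

Section 2 bounds the eGE, Section 3 applies the bounds to GEM, and Section 4 concludes. Proofs are in Appendix A. They use no result of XHF.

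## 2 Finite-sample bounds for the generalization error

### 2.1 Training error, generalization error and loss

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|Z\|_{L^r}=(\mathbb E\|Z\|^r)^{1/r}$.

**Definition 1 (Folds, candidates, eTE and eGE).**

1. The sample $(Y,X)$ is split, independently of the data, into $K$ folds of size $n_s=n/K$, where $2\le K\le n$. In round $q$, the **test set** $(Y_s^q,X_s^q)$ is fold $q$. The **training set** $(Y_t^q,X_t^q)$ holds the other $n_t=n-n_s$ observations. The mean squared residuals on these sets and on the full sample are $\mathcal R_s^q(b)$, $\mathcal R_t^q(b)$ and $\mathcal R_n(b)$.

2. The **candidates** are penalties $g_\lambda:\mathbb R^p\to(-\infty,\infty]$, $\lambda\in\Lambda$, not identically infinite. They include $g_0=0$, which gives OLS. The **fold estimators** and the **refit** are
$$
b_\lambda^q\in\arg\min_b\{\mathcal R_t^q(b)+g_\lambda(b)\},\qquad b_\lambda\in\arg\min_b\{n_t^{-1}\|Y-Xb\|^2+g_\lambda(b)\}.
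$$
Thus an observation has the same weight in every fit. We assume that all minima are attained.

3. The cross-validated errors are
$$
\mathrm{eTE}(\lambda)=\frac1K\sum_q\mathcal R_t^q(b_\lambda^q),\qquad \mathrm{eGE}(\lambda)=\frac1K\sum_q\mathcal R_s^q(b_\lambda^q).
$$

4. GEM selects any minimizer $\hat\lambda$ of the eGE. We put $b^{*q}=b^q_{\hat\lambda}$ and $b^*=b_{\hat\lambda}$.

**Assumptions**

**A1.** The observations are i.i.d., with $y=x^T\beta+u$, $\mathbb E[u\mid x]=0$ and $\mathbb E[u^2\mid x]\le\sigma^2$.

**A2.** The matrix $\Sigma=\mathbb Exx^T$ is invertible. With $\|v\|_\Sigma^2=v^T\Sigma v$, we have $\|v^Tx\|_{L^r}\le\tau\sqrt r\,\|v\|_\Sigma$ for all $v$ and all $r\ge2$.

**A3.** The error $u$ is $N(0,\sigma^2)$ and independent of $x$.

**A4.** There are $m$ candidates. Each $g_\lambda$ is non-random, convex and lower semicontinuous.

XHF also use Gaussian errors to derive (1). Assumption A4 covers lasso, ridge and bridge penalties $\lambda\|b\|_\gamma^\gamma$ with $\gamma\ge1$, including joint tuning of $\lambda$ and $\gamma$. It also covers nonseparable penalties and convex constraints. Nothing is assumed about $\beta$ or the condition number of $\Sigma$.

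The **loss** of a candidate is
$$
L(\lambda)=\frac1K\sum_q\|b_\lambda^q-\beta\|_\Sigma^2 .
$$
Bounds in $\|\cdot\|_\Sigma^2$ become Euclidean bounds on division by the smallest eigenvalue of $\Sigma$.

### 2.2 Bounds for the empirical generalization error

The first bound needs no assumptions. For unpenalized leave-one-out, the observation appears in Kearns and Ron (1999).

**Lemma 1 (The eGE dominates the training error).** For every sample and every candidate,
$$\mathrm{eTE}(\lambda)\le\mathrm{eGE}(\lambda)\quad\text{and}\quad\mathcal R_n(b_\lambda)\le\mathrm{eGE}(\lambda).$$

For $\eta\in(0,1)$, put
$$
\ell=\ln(em/\eta),\qquad \Psi=\min\{K\ell,\;p^{1/3}\ell^5\}.
$$

**Theorem 1 (Two-sided bound for the eGE).** Assume A1–A4 and let $\delta\in(0,1)$. There are $C_0,c>0$ depending only on $\tau$, and $C$ depending only on $(\tau,\delta)$, with the following property. If $n\ge\max\{C_0p,C\ell^6\}$, then with probability at least $1-\eta-e^{-cn}$,
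$$
\Big|\mathrm{eGE}(\lambda)-\frac1n\sum_iu_i^2-L(\lambda)\Big|\le\delta L(\lambda)+C\frac{\sigma^2\Psi}n\qquad\text{for all }\lambda\in\Lambda.\tag{2}
$$

Two comments explain the form of (2).

1. *The common noise.* The term $n^{-1}\sum u_i^2$ fluctuates at order $n^{-1/2}$. It is the same for all candidates, so it plays no part in selection.

2. *The cube root.* Informally, let $R=nL(\lambda)/\sigma^2$. In these units, the remaining noise is governed by the square root of the degrees of freedom. For a convex penalty, these are at most about $\sqrt{pR}$. The noise $(pR)^{1/4}$ is negligible against $R$ once $R\gg p^{1/3}$.

## 3 Finite-sample and asymptotic properties under GEM

### 3.1 The difference between penalized and unpenalized regression

**Theorem 2 ($\mathcal L_2$-difference from OLS).** The following hold for every sample and every family of penalties, finite or not, convex or not.

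1. **Validation case.** Split the sample once, into sets of any sizes $n_t$ and $n_s$. Let $b_{OLS}$ be the training-set OLS fit and $b^*$ the training-set fit with the smallest test error. Let $e_s=Y_s-X_sb_{OLS}$, and let $\Pi_s$ project onto the column space of $X_s$. Then
$$\|X_s(b^*-b_{OLS})\|\le2\|\Pi_se_s\|.$$

2. **$K$-fold cross-validation case.** With $T=\mathrm{eGE}(0)-\mathrm{eTE}(0)$,
$$
\frac1K\sum_q\frac1{n_t}\|X_t^q(b^{*q}-b_{OLS}^q)\|^2\le T,\qquad\frac1n\|X(b^*-b_{OLS})\|^2\le T.\tag{3}
$$

The first inequality in (3) is an equality when the selected candidate returns zero in every round and ties with OLS. Since (3) involves no test-fold Gram matrix, it remains informative for leave-one-out.

**Corollary 1 (Rate and $\mathcal L_2$-consistency).** Assume A1–A2 and $n\ge C_0p$. With probability at least $1-\eta-e^{-cn}$,
$$
\max\Big\{\frac1K\sum_q\|b^{*q}-b^q_{OLS}\|_\Sigma^2,\;\|b^*-b_{OLS}\|_\Sigma^2\Big\}\le\frac{24\,\sigma^2p}{\eta\,n}.
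$$
Under validation, the bound for $b^*$ holds with $n$ replaced throughout by $\min\{n_s,n_t\}$.

Thus cross-validated GEM converges at least at the OLS rate whenever $p/n\to0$, for every penalty and every $K$. The errors need only a bounded conditional variance.

### 3.2 Main results for convex penalties

Penalization aims to improve on OLS, so we now compare GEM with the best candidate.

**Theorem 3 (Oracle inequalities for any number of folds).** Under the conditions of Theorem 1, the following hold with probability at least $1-\eta-e^{-cn}$.

1. **Fold estimators.**
$$
L(\hat\lambda)\le(1+\delta)\min_\lambda L(\lambda)+C\frac{\sigma^2}n\min\{K\ell,\;p^{1/3}\ell^5\}.\tag{4}
$$

2. **Refit.**
$$
\|b^*-\beta\|_\Sigma^2\le(1+\delta)\min_\lambda\|b_\lambda-\beta\|_\Sigma^2+C\frac{\sigma^2}n\Big(p^{1/3}\ell^5+\frac p{K^2}\Big).\tag{5}
$$
On the left of (5), $b^*$ may be replaced by the minimizer $\tilde b$ of $\mathcal R_n+g_{\hat\lambda}$.

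For fixed $m$ and $\eta$, these bounds contain no logarithms. The next theorem shows that their orders are exact.

**Theorem 4 (Matching lower bounds).** There is an absolute $c>0$ with the following property. Fix $p\ge1$ and $K\ge2$. Let $x\sim N(0,I_p)$ and $\beta=0$, and assume A1 and A3. For each item below and every sufficiently large multiple $n$ of $K$, there are three candidates such that, with probability at least $c$, one of them returns $\beta$ exactly in all fits and yet:

1. $L(\hat\lambda)\ge c\,\sigma^2\min\{K,p^{1/3}\}/n$.
2. $\|b^*-\beta\|^2\ge c\,\sigma^2(p^{1/3}+p/K^2)/n$.
3. $L(\hat\lambda)\ge c\,\sigma^2K/n$, provided $K\le p$.

In items 1 and 2, the candidates are multiples of a single penalty satisfying A4. In item 3, nonconvex penalties are allowed.

The theorems have four implications.

1. *The leading constant.* The best loss in Theorem 4 is zero. No enlargement of the factor $1+\delta$ can therefore reduce the order of the remainders.

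2. *The number of folds.* For the refit, the worst-case remainder falls like $p/K^2$ until $K$ reaches $p^{1/3}$, and then keeps the same order. Taking $K$ near $p^{1/3}$ gives the same guarantee as leave-one-out with far fewer fits.

3. *Convexity.* Item 3 with $K=p$ shows that, for arbitrary penalties, no remainder uniform in $K$ can be of smaller order than $\sigma^2p/n$.

4. *Sharpness of Corollary 1.* Suppose $\beta=0$ and one candidate returns zero. By (4), GEM stays within squared distance of order $\sigma^2p^{1/3}/n$ of zero. For large $p$, its squared distance from OLS is then of order $\sigma^2p/n$.

**Corollary 2 (Asymptotic optimality).** Assume A1–A4 with $\tau$ fixed. Let $n\to\infty$ with $n\ge C_0p$ and $\ln^6(em)=o(n)$. If
$$
\frac{n\min_\lambda L(\lambda)}{\sigma^2p^{1/3}\ln^5(em)}\to\infty\quad\text{in probability},
$$
then $L(\hat\lambda)/\min_\lambda L(\lambda)\to1$ in probability, for every sequence $K=K_n$. If $K\ge p^{1/3}$, the same statement holds with $L(\lambda)$ replaced by $\|b_\lambda-\beta\|_\Sigma^2$.

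## 4 Conclusion

For any penalty, cross-validation keeps the estimator within squared distance of order $\sigma^2p/n$ of OLS. For convex penalties, it matches the best candidate up to a much smaller remainder, whose worst-case order we have determined for every $K$.

The lower bounds use specially constructed penalties, so a particular penalty may admit a smaller remainder. We have not optimized the power of $\ell$. Our rates concern the setting of XHF's Theorem 3 and do not cover $p>n$.

## Appendix A: Proofs

A linear change of variables preserves convexity, so we take $\Sigma=I$ and $\sigma=1$. We write $u$ for the vector of errors, with blocks $u_s^q$ and $u_t^q$, and put $M_q=(X_t^q)^TX_t^q$. For a given candidate, put
$$
h^q=b_\lambda^q-\beta,\qquad f=(f_q)_q\ \text{ with }\ f_q=X_s^qh^q,\qquad S=u^Tf,\qquad H^2=nL(\lambda).
$$
Then
$$
n\,\mathrm{eGE}(\lambda)=\|u\|^2-2S+\|f\|^2.\tag{A.1}
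$$

We use the following consequence of Vershynin (2012, Theorem 5.39), with constants depending on $\tau$.

**(V)** Under A2, the Gram matrix of $N\ge Cp$ observations lies between $\frac N2I$ and $2NI$ with probability at least $1-2e^{-cN}$.

**Proof of Lemma 1.** For all $q$ and $k$,
$$\mathcal R_t^q(b_\lambda^q)+g_\lambda(b_\lambda^q)\le\mathcal R_t^q(b_\lambda^k)+g_\lambda(b_\lambda^k).$$
Average over $q$ and $k$. The penalties cancel, leaving
$$
\mathrm{eTE}(\lambda)\le\frac1K\sum_k\mathcal R_n(b_\lambda^k)=\frac{K-1}K\mathrm{eTE}(\lambda)+\frac1K\mathrm{eGE}(\lambda).
$$
This is the first claim. The refit objective is the round-$q$ objective plus $(n_s/n_t)\mathcal R_s^q$. Adding the optimality inequalities of $b_\lambda$ and $b_\lambda^q$ gives $\mathcal R_s^q(b_\lambda)\le\mathcal R_s^q(b_\lambda^q)$. Averaging over $q$ gives the second claim. ∎

Theorem 1 requires three Gaussian estimates. For $z\sim N(0,I_k)$ and a Lipschitz map $F:\mathbb R^k\to\mathbb R^k$, let $\nabla^*F=z^TF-\operatorname{tr}\nabla F$.

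**Lemma A.1.** Let $r\ge2$. With an absolute constant $C$:

(a) $\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\|\nabla F\|_{L^r}$. This also holds for scalar $F$.

(b) $\|\nabla^*(F-\mathbb EF)\|_{L^r}\le Cr^2\|\nabla F\|_{L^r}$.

(c) If $F$ is the proximal map of a convex function, then $\|\operatorname{tr}\nabla F\|_{L^r}\le C\sqrt k\,\|F\|_{L^{2r}}+Cr^4$.

*Proof.* (a) The Maurey–Pisier inequality (Pisier, 1986) bounds the left side by $\frac\pi2\|\nabla F(z)z'\|_{L^r}$, where $z'$ is an independent copy of $z$. Integrate over $z'$.

(b) This is Meyer's continuity theorem for the divergence, and we only track its constant. Let $\mathsf N=\nabla^*\nabla$ be the Ornstein–Uhlenbeck operator, and let $\mathsf R=\nabla\mathsf N^{-1/2}$, set to zero on constants. Put $s=r/(r-1)$. The inequality of Meyer (1984), with the constant of Arcozzi (1998), states that
$$\|\mathsf R\varphi\|_{L^s}\le Cr\|\varphi\|_{L^s}$$
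in every dimension. It extends to vector-valued $\varphi$: apply it to random signed sums of the components and use the Kahane–Khintchine inequality, whose constants are absolute for $s\in[1,2]$.

Let $\varphi$ be a polynomial with mean zero, and put $V=\nabla\mathsf N^{-1}\varphi$. The relation $\nabla\mathsf N=(1+\mathsf N)\nabla$ gives
$$
\nabla\varphi=(1+\mathsf N)V,\qquad V=(1+\mathsf N)^{-1/2}\mathsf R\varphi,\qquad\nabla V=\mathsf R\big(I-(1+\mathsf N)^{-1}\big)^{1/2}\mathsf R\varphi.
$$
Negative powers of $1+\mathsf N$ are averages of the Ornstein–Uhlenbeck semigroup, hence contractions on $L^s$. The Taylor coefficients of $\sqrt{1-t}$ have absolute sum 2. Therefore $\|V\|_{L^s}\le Cr\|\varphi\|_{L^s}$ and $\|\nabla V\|_{L^s}\le Cr^2\|\varphi\|_{L^s}$. Finally,
$$
\mathbb E[\varphi\,\nabla^*(F-\mathbb EF)]=\mathbb E\langle V,F-\mathbb EF\rangle+\mathbb E\langle\nabla V,\nabla F\rangle .
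$$
A divergence has mean zero, so duality and (a) prove (b).

(c) A proximal map is the 1-Lipschitz gradient of a convex function. Hence $0\preceq\nabla F\preceq I$ almost everywhere, and $\|\nabla F\|^2\le\operatorname{tr}\nabla F$. Let $d=\|\operatorname{tr}\nabla F\|_{L^r}$. Since $d\le k$, we may assume $r\le k$, and then $\|z\|_{L^{2r}}\le C\sqrt k$. The identity
$$\operatorname{tr}\nabla F=z^T(F-\mathbb EF)-\nabla^*(F-\mathbb EF)$$
and (b) give $d\le C\sqrt k\|F\|_{L^{2r}}+Cr^2\sqrt d$, which implies (c). ∎

**Proof of Theorem 1.** Put $r=\ell+2$, $\bar r=r+\ln n$ and $n_0=\lceil C_1\bar r\rceil$, with $C_1=C_1(\tau,\delta)$ large.

If $n_s\ge n_0$, call each fold a block. Otherwise, merge the folds into blocks of between $n_0$ and $3n_0$ observations. The assumption on $n$ ensures that $3n_0\le n/2$. For a block $B$, let $\beta+h^B$ minimize $\|Y_{-B}-X_{-B}b\|^2+n_tg_\lambda(b)$.

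Let $\mathcal E$ be the event that $X^TX\preceq2nI$ and that every $M_q$ and every $X_{-B}^TX_{-B}$ is at least $\frac n4I$. By (V), $\mathbb P(\mathcal E^c)\le e^{-cn}$. Redefine $h^q$ or $h^B$ as zero when its own Gram matrix violates the lower bound. This changes nothing on $\mathcal E$, and each fit remains independent of the observations it omits.

Fix $\lambda$. We repeatedly use $\mathbb P(\|Z\|>e\|Z\|_{L^r})\le e^{-r}$. Steps 1–3 discard eleven events, each of probability at most $e^{-r}$. Since $13me^{-r}\le\eta$, a union bound over $\Lambda$ leaves room for two more events, used for Theorem 3. The conclusions of the steps hold on $\mathcal E$, outside the discarded events.

*Step 1: comparison of $\|f\|$ with $H$.* We show that
$$
\big|\|f\|-H\big|\le\delta H+C\sqrt\Psi.\tag{A.2}
$$
Put $\tilde f=(X_Bh^B)_B$ and $\tilde H^2=\sum_B|B|\,\|h^B\|^2$. Apply Bernstein's inequality to $\|X_Bh^B\|^2$ conditionally on $h^B$, and take a union bound over blocks. This gives $|\|\tilde f\|-\tilde H|\le\delta\tilde H/4$, which proves (A.2) if $n_s\ge n_0$.

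Suppose $n_s<n_0$. Let observation $i$ lie in fold $q$ and block $B$. Then $x_i$ is independent of $(h^q,h^B)$. Moment bounds of order $\bar r$ give, simultaneously for all $i$,
$$
|u_i|\le C\sqrt{\bar r},\quad\|x_i\|\le C\sqrt{p\bar r},\quad|x_i^Th^B|\le C\sqrt{\bar r}\,\|h^B\|,\quad|x_i^T(h^q-h^B)|\le C\sqrt{\bar r}\,\|h^q-h^B\|.
$$
Let $J$ be the part of $B$ outside fold $q$. The optimality conditions and the monotonicity of $\partial g_\lambda$ give
$$
(h^q-h^B)^TM_q(h^q-h^B)\le(u_J-X_Jh^B)^TX_J(h^q-h^B).
$$
Hence $\|h^q-h^B\|\le C\bar r^2(\sqrt p/n)(1+\|h^B\|)$. With $\varepsilon=C\bar r^{5/2}\sqrt p/n$, it follows that
$$
|H-\tilde H|+\|f-\tilde f\|\le\varepsilon(\sqrt n+\tilde H).
$$
The assumption on $n$ gives $\varepsilon\le\delta/4$, so $|\|f\|-H|\le\delta H+2\varepsilon\sqrt n$.

It remains to bound $n\varepsilon^2=C\bar r^5p/n$. It is at most $C\ell^5p^{1/3}$, because $p/n\le p^{1/3}n^{-1/3}$. It is also at most $CK$, because $\bar r^6\le Cn$ and $K>n/n_0$. This proves (A.2).

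*Step 2: a bound for $S$ in terms of $K$.* Write $S=\sum_qZ_q\|f_q\|$, where each $Z_q$ is standard normal. Minkowski's inequality bounds the $L^r$ norm of $(\sum_qZ_q^2)^{1/2}$ by $\sqrt{Kr}$. By Cauchy–Schwarz,
$$
|S|\le e\sqrt{Kr}\,\|f\|.\tag{A.3}
$$

*Step 3: a bound for $S$ free of $K$.* Write $\|\cdot\|_{L^r|X}$ for conditional norms. Given $X$, the map $u\mapsto f$ is Lipschitz. Its Jacobian has zero trace, because $f_q$ does not depend on $u_s^q$. With $\bar f=\mathbb E[f\mid X]$, we therefore have $S=u^T\bar f+\nabla^*(f-\bar f)$.

The first term is conditionally $N(0,\|\bar f\|^2)$, and $\|\bar f\|\le\|f\|+\|f-\bar f\|$. Lemma A.1(a) and (b) give
$$
|S|\le C\sqrt r\,\|f\|+Cr^2\|\nabla f\|_{L^r|X}.\tag{A.4}
$$

When $M_q\succeq\frac n4I$, put $\zeta_q=M_q^{-1/2}(X_t^q)^Tu_t^q$ and $\theta_q=M_q^{1/2}h^q$. Given $X$, the vector $\zeta_q$ is $N(0,I_p)$, and
$$
\theta_q=\arg\min_\theta\Big\{\tfrac12\|\theta-\zeta_q\|^2+\tfrac{n_t}2g_\lambda(\beta+M_q^{-1/2}\theta)\Big\}.
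$$
Let $D_q$ be the Jacobian of this proximal map, and let $d_q=\|\operatorname{tr}D_q\|_{L^r|X}$. The number $d_q$ depends only on $X_t^q$. We have
$$
\|\nabla f_q\|^2=\sum_{i\in\text{fold }q}\|D_qM_q^{-1/2}x_i\|^2,\qquad\|D_qM_q^{-1/2}\|^2\le\frac4n\operatorname{tr}D_q.
$$
For a fixed matrix $A$, assumption A2 gives $\big\|\|Ax\|^2\big\|_{L^r}\le2\tau^2r\|A\|^2$. Integrate first over the test fold and then over the training errors. This yields
$$
\mathbb E\big[\|\nabla f_q\|^{2r}\mid X_t^q\big]\le(Crd_q/K)^r .
$$
Thus $\big\|\|\nabla f_q\|^2\big\|_{L^r|X}=W_qd_q/K$, where $W_q$ is a function of $X$ with $\|W_q\|_{L^r}\le Cr$. We take $W_q=0$ if $d_q=0$ or the bound on $M_q$ fails.

Write $\operatorname{rms}$ for the root mean square over $q$. Minkowski's inequality gives $\|\operatorname{rms}(W_q)\|_{L^r}\le Cr$. Discarding one event, we obtain
$$
\|\nabla f\|^2_{L^r|X}\le\frac1K\sum_qW_qd_q\le\operatorname{rms}(W_q)\operatorname{rms}(d_q)\le Cr\operatorname{rms}(d_q).
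$$
Let $\mu_q=\mathbb E[\|\theta_q\|\mid X]$. Since $\|\theta_q\|$ is 1-Lipschitz in $\zeta_q$, Lemma A.1(a) gives $\big\|\|\theta_q\|-\mu_q\big\|_{L^{2r}|X}\le C\sqrt r$. By Lemma A.1(c),
$$d_q\le C\sqrt p\,(\mu_q+\sqrt r)+Cr^4.$$
Discarding one more event, we also have
$$\operatorname{rms}(\mu_q)\le\operatorname{rms}(\|\theta_q\|)+C\sqrt r\le\sqrt2H+C\sqrt r.$$
Substitution into (A.4) gives
$$
|S|\le C\sqrt r\,\|f\|+Cr^{5/2}p^{1/4}(H+\sqrt r)^{1/2}+Cr^{9/2}.\tag{A.5}
$$

*Step 4: conclusion.* Young's inequality gives $Cr^{5/2}p^{1/4}H^{1/2}\le\frac\delta2H^2+C'r^{10/3}p^{1/3}$. Combining (A.2) with the better of (A.3) and (A.5), we get
$$
|S|\le\delta H^2+C\Psi.\tag{A.6}
$$
Insert (A.2) and (A.6) into (A.1). Replacing $\delta$ by a fixed fraction of itself proves (2). ∎

**Proof of Theorem 2.** *Validation.* Put $\Delta=b^*-b_{OLS}$. The selection rule gives $\|e_s-X_s\Delta\|^2\le\|e_s\|^2$. Hence $\|X_s\Delta\|^2\le2e_s^TX_s\Delta\le2\|\Pi_se_s\|\,\|X_s\Delta\|$.

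*$K$-fold cross-validation.* By the normal equations, the first left-hand side in (3) equals $\mathrm{eTE}(\hat\lambda)-\mathrm{eTE}(0)$. The second equals $\mathcal R_n(b^*)-\mathcal R_n(b_{OLS})$. By Lemma 1, both $\mathrm{eTE}(\hat\lambda)$ and $\mathcal R_n(b^*)$ are at most $\mathrm{eGE}(\hat\lambda)\le\mathrm{eGE}(0)$. Finally, $\mathcal R_n(b_{OLS})=K^{-1}\sum_q\mathcal R_t^q(b_{OLS})\ge\mathrm{eTE}(0)$. ∎

**Proof of Corollary 1.** Let $\Pi_t^q$ project onto the column space of $X_t^q$. For the OLS candidate,
$$
T=\frac{\|f\|^2-2S}n+\frac1{Kn_t}\sum_q\|\Pi_t^qu_t^q\|^2 .
$$
Let $\mathcal E$ now be the event that all $M_q\succeq\frac n4I$. On $\mathcal E$, we have $\mathbb E[S\mid X]=0$ and $\mathbb E[\|f\|^2\mid X]\le4\|X\|^2/n$. Hence $\mathbb E[T1_{\mathcal E}]\le4p/n+p/n_t\le6p/n$. Both distances are at most $4T$ on $\mathcal E$. Apply Markov's inequality and (V).

Under validation, restrict to the event that $X_s^TX_s\succeq\frac{n_s}2I$ and $X_t^TX_t\succeq\frac{n_t}2I$. The squared distance is then at most $8\|\Pi_se_s\|^2/n_s$. Its expectation on that event is at most $8p(1/n_s+2/n_t)$, and we conclude in the same way. ∎

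**Proof of Theorem 3.** Throughout, $\delta$ is small and is rescaled at the end. Inequality (4) follows from (2) and the definition of $\hat\lambda$.

Let $\Pi$ project onto the column space of $X$. Discarding two further events, we may assume that $\|\Pi u\|^2$ and $K^{-1}\sum_q\|\zeta_q\|^2$ are at most $C(p+r)$. Then $nL(0)\le C(p+r)$. Lemma 1 and (2) give
$$
\|X(b^*-b_{OLS})\|^2\le n\,\mathrm{eGE}(0)-\|u\|^2+\|\Pi u\|^2\le C(p+\Psi).\tag{A.7}
$$
Hence $n\|b^*-\beta\|^2\le C(p+\Psi)$. This proves (5) when $K<12/\delta^2$.

Suppose $K\ge12/\delta^2$ and fix any $\lambda$. Put $\hat h=b_\lambda-\beta$ and $\hat H=\sqrt n\|\hat h\|$. Monotonicity of $\partial g_\lambda$ gives
$$\|X_t^q(\hat h-h^q)\|^2\le(u_s^q-X_s^q\hat h)^TX_s^q(\hat h-h^q).$$
Sum over $q$, and use $(\hat H-H)^2\le n_s\sum_q\|\hat h-h^q\|^2$. We obtain
$$
\frac K4(\hat H-H)^2\le(u-X\hat h)^T(X\hat h-f)\le\|\Pi u\|\,\|X\hat h\|+|S|+\frac14\|f\|^2 .
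$$
By (A.2) and (A.6), the right side is at most $C\sqrt{p+r}\,\hat H+3H^2+C\Psi$. Therefore
$$
|\hat H-H|\le\delta(\hat H+H)+C\sqrt{p/K^2+\Psi}\qquad\text{for every }\lambda.
$$
Apply this at $\hat\lambda$ and at the minimizer on the right of (5). Together with (4), it proves (5).

Finally, put $\omega=K/(K-1)$. Monotonicity of $\partial g_{\hat\lambda}$ gives
$$\big[(b_{OLS}-\tilde b)-\omega(b_{OLS}-b^*)\big]^TX^TX(\tilde b-b^*)\ge0.$$
Hence $\|X(\tilde b-b^*)\|\le\|X(b^*-b_{OLS})\|/(K-1)$. By (A.7), this difference is absorbed in (5). ∎

**Proof of Theorem 4.**

*Step 1: a Gaussian limit.* Let $g$ be convex and lower semicontinuous, with $g(0)=0$ and $g(h)\ge\varepsilon\|h\|$ for some $\varepsilon>0$. Take
$$g_\lambda(b)=\frac{2\lambda}{n_t}\,g(\sqrt{n_t}\,b),\qquad\Lambda=\{0,1,n\}.$$
Let $n\to\infty$ with $p$ and $K$ fixed. With probability tending to one, all fits at $\lambda=n$ are zero.

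Let $\xi_1,\dots,\xi_K$ be independent $N(0,I_p)$ vectors, and put
$$
\zeta_q=\frac1{\sqrt{K-1}}\sum_{k\ne q}\xi_k,\qquad\zeta=\frac1{\sqrt K}\sum_k\xi_k,\qquad\phi_t(w)=\max_h\Big\{w^Th-g(h)-\frac t2\|h\|^2\Big\}.
$$
Recall that $\omega=K/(K-1)\le2$. Minimizers depend continuously on the score and on a positive definite Gram matrix. By the central limit theorem, $\sqrt{n_t}\,b_1^q$ and $\sqrt{n_t}\,b_1$ therefore converge jointly in law to
$$h^q=\nabla\phi_1(\zeta_q)\quad\text{and}\quad\hat h=\nabla\phi_\omega(\sqrt\omega\,\zeta).$$
In this limit, put
$$
F=\frac1{K-1}\sum_q\|h^q\|^2,\qquad S=\frac1{\sqrt{K-1}}\sum_q\xi_q^Th^q .
$$
Then, jointly in law,
$$n\big(\mathrm{eGE}(1)-\mathrm{eGE}(n)\big)\to F-2S,\qquad nL(1)\to F,\qquad n\|b_1\|^2\to\omega\|\hat h\|^2.$$
Proximal maps fixing zero do not increase norms, so the limiting losses of OLS are at least those of $\lambda=1$. By the portmanteau theorem, it suffices to find $g$ such that, with probability bounded below, $F<2S$ and the relevant loss exceeds the stated order.

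*Step 2: a random convex function.* We use the Gumbel-max identity: if $G_v$ are independent standard Gumbel variables, then $\max_v(G_v+\ln a_v)$ is a standard Gumbel variable plus $\ln\sum_va_v$. It provides a randomized rounding of Gaussian space, in the spirit of Kindler et al. (2008).

Let $d_0\le d\le K$, where $d_0$ is a large absolute constant. Define
$$
\Phi(w)=\max_{v\in\{\pm1\}^d}(v^Tw+G_v),\qquad\pi_w(v)=\frac{e^{v^Tw}}{\prod_j2\cosh w_j},\qquad\chi(w)=\max_v\big(G_v+\ln\pi_w(v)\big).
$$
Each $\chi(w)$ is standard Gumbel, and $\Phi(w)=\chi(w)+\sum_j\ln(2\cosh w_j)$.

Let $P_k$ project onto the Hermite polynomials of degree $k$ in $L^2(N(0,I_d))$. Put $\nu_k=\mathbb E_G\|P_k(\Phi-\mathbb E_G\Phi)\|_{L^2}^2$. The Gumbel variance is below 2, and $\|\nabla\Phi\|^2=d$. Hence
$$
\nu_k\le\mathbb E_G\|P_k\Phi\|^2_{L^2},\qquad\sum_k\nu_k\le2,\qquad\sum_kk\nu_k\le d.\tag{A.8}
$$
The Gumbel-max identity, applied to $\max\{\chi(w),\chi(w')\}$, gives
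$$
\mathbb E_G|\chi(w)-\chi(w')|=2\ln\big(1+\mathrm{TV}(\pi_w,\pi_{w'})\big),
$$
where TV is the total variation distance. Moreover,
$$
1-\mathrm{TV}(\pi_w,\pi_{w'})\le\sum_v\sqrt{\pi_w(v)\pi_{w'}(v)}=\prod_j\left(1+\frac{\sinh^2((w_j-w_j')/2)}{\cosh^2((w_j+w_j')/2)}\right)^{-1/2}.
$$
Let $w$ and $w'$ be standard Gaussian vectors with coordinatewise correlation $1-1/d$. The factors in the product are independent, and each has mean at most $1-c/d$. Hence $\mathbb E(\chi(w)-\chi(w'))^2$ is bounded below by an absolute constant. It equals $2\sum_k\nu_k(1-(1-1/d)^k)$, so
$$\sum_k\nu_k\min\{1,k/d\}\ge c_1>0.$$
Put $c_2=c_1/6$ and $I=[c_2d,\,d/c_2]$. By (A.8), the degrees outside $I$ contribute at most $3c_2$ to this sum. Thus
$$
\sum_{k\in I}\mathbb E_G\|P_k\Phi\|_{L^2}^2\ge c_1/2.\tag{A.9}
$$

*Step 3: one block of $d$ coordinates.* Let $v^0$ maximize $G_v$, and put
$$\psi(w)=\Phi(w)-\Phi(0)-w^Tv^0.$$
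This function is convex, nonnegative and $2\sqrt d$-Lipschitz, and it vanishes near zero. Let $g$ be the convex conjugate of $a\psi$, where $a=a_0/d$ and $a_0$ is a small absolute constant. Then $g$ meets the conditions of Step 1, and its domain lies in the ball of radius $2a\sqrt d$. Consequently,
$$
\|\nabla\phi_t\|\le2a\sqrt d,\qquad|\phi_t/a-\psi|\le4a_0\qquad(1\le t\le2).\tag{A.10}
$$
For large $d_0$, the interval $I$ excludes degrees 0 and 1. For small $a_0$, (A.9) and (A.10) then give $\sum_{k\in I}\mathbb E_G\|P_k\phi_1\|_{L^2}^2\ge ca^2$.

Let $Q$ be a polynomial in the range of $P_k$. Integrate by parts in each $\xi_q$, on which $h^q$ does not depend. Since $\zeta_1$ and $\zeta$ have correlation $\omega^{-1/2}$,
$$
\mathbb E_\xi[S\,Q(\zeta)]=\sqrt\omega\;\mathbb E_\xi[\nabla\phi_1(\zeta_1)^T\nabla Q(\zeta)]=k\,\omega^{1-k/2}\langle\phi_1,Q\rangle_{L^2}.
$$
From now on, expectations also average over $G$. Bessel's inequality, with $d\le K$ and $\omega^K\le4$, gives
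$$
\mathbb ES^2\ge\sum_{k\in I}k^2\omega^{2-k}\,\mathbb E_G\|P_k\phi_1\|_{L^2}^2\ge ca^2d^2 .\tag{A.11}
$$
Thus $\mathbb ES^2\ge c$.

Given $G$, the variable $S$ is the divergence of the field $(h^q/\sqrt{K-1})_q$ in $\xi$. This field is bounded by an absolute constant. Its squared Jacobian norm is at most $(K-1)^{-1}\sum_q\operatorname{tr}\nabla^2\phi_1(\zeta_q)$. By Lemma A.1(c) and (A.10), each trace has $L^4$ norm at most $C$. Lemma A.1(b) gives $\mathbb ES^4\le C$. Also $\mathbb ES=0$.

For the losses, convexity gives
$$\|w\|\,\|\nabla\phi_t(w)\|\ge\phi_t(w)\ge a(\psi(w)-4a_0).$$
Here $\mathbb E_G\psi(w)=\sum_j\ln\cosh w_j$. Take $w=\zeta_q$ or $w=\sqrt\omega\,\zeta$ and apply Cauchy–Schwarz. Both $\mathbb EF$ and $\mathbb E\|\hat h\|^2$ are at least $ca^2d$, which is of order $1/d$. By (A.10), both variables are at most $C/d$.

*Step 4: many blocks.* Suppose that $d=\min\{K,\lfloor p^{1/3}\rfloor\}\ge d_0$. Place $N=\lfloor c_3d^2\rfloor$ independent copies of this penalty on disjoint blocks of coordinates, where $c_3\le1$. Constrain the remaining coordinates to zero.

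The quantities $F$, $S$ and $\|\hat h\|^2$ add over the independent blocks. Thus $\mathbb ES=0$, $\mathbb ES^2\ge cN$ and $\mathbb ES^4\le CN^2$. Hölder's inequality gives $\mathbb ES_+=\frac12\mathbb E|S|\ge c\sqrt N$. The Paley–Zygmund inequality then gives
$$\mathbb P(S\ge c_4\sqrt N)\ge c_4,$$
with $c_4$ independent of $c_3$. Choose $c_3$ so small that $F\le CN/d<2c_4\sqrt N$.

By Chebyshev's inequality, both $F$ and $\|\hat h\|^2$ exceed $cN/d\ge c'd$, except with probability $C/N$. This probability is below $c_4/2$ for large $d_0$. By Fubini's theorem, we can fix the Gumbel variables so that all these inequalities hold with probability at least $c_4/2$.

This proves item 1 when $d\ge d_0$. It proves item 2 when, in addition, $K\ge p^{1/3}$.

*Step 5: the remaining convex cases.* Write $h=(h_1,h_-)$ and take $g(h)=\varepsilon|h_1|+t\|h_-\|$, where $t=\infty$ means that $h_-=0$.

First let $\varepsilon=0$. Let $z$ be the first coordinate of $\zeta$, and let $s^2$ be the sample variance of the first coordinates of $\xi_1,\dots,\xi_K$. The first coordinate contributes
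$$-z^2+\Big(2+\frac1{K-1}\Big)s^2$$
to $F-2S$, and at least $z^2$ to both losses. The variables $z$ and $s^2$ are independent, and $\mathbb Es^2=1$. So, with probability bounded below, $z^2>6$ and $s^2<2$. The contribution is then negative, and both losses exceed 6. For small $\varepsilon>0$, these conclusions persist with at least half that probability.

With $t=\infty$, this proves item 1 when $d<d_0$, item 2 for bounded $p$, and item 3 for bounded $K$.

For large $p$ and $K\le p^{1/3}$, take $t=\sqrt{p-1}\,(1+1/(4K))$. We have $\sqrt\omega\ge1+1/(2K)$ and $\sqrt p/K\ge p^{1/6}$. By Gaussian concentration of the norm, with probability at least $1/2$,
$$
\max_q\|(\zeta_q)_-\|<t\qquad\text{and}\qquad\sqrt\omega\,\|\zeta_-\|>t+\frac{\sqrt{p-1}}{8K}.
$$
This event is independent of the first coordinate. On it, $h_-^q=0$ for every $q$, while $\|\hat h_-\|=(\sqrt\omega\|\zeta_-\|-t)/\omega\ge c\sqrt p/K$. Since $p/K^2\ge p^{1/3}$, this completes item 2.

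*Step 6: the nonconvex case.* Let $d=K$, with $d_0\le K\le p$. Define $g(av,0)=-aG_v$ for $v\in\{\pm1\}^d$, and $g=\infty$ elsewhere, where $a$ is now a small absolute constant. The candidates are OLS, the penalty $g_1$ of Step 1, and the constraint $b=0$.

The limiting minimizers are almost surely unique, so the limit in Step 1 applies with $h^q=a\nabla\Phi(\zeta_q)$ and $F=\omega a^2d$. The proof of (A.11), with $a\Phi$ in place of $\phi_1$, gives $\mathbb ES^2\ge ca^2d^2$. The argument for (A.3) gives $\|S\|_{L^4}\le C\sqrt{KF}\le Cad$.

As in Step 4, $\mathbb P(S\ge cad)\ge c$, with $c$ independent of $a$. For small $a$, this event implies $F<2S$, so the zero candidate is not selected. The penalized candidate has limiting loss at least $a^2K$. The limiting loss of OLS is at least $\|\zeta\|^2$, which exceeds $p/2$ except with probability at most $8/p$. Fixing $G$ by Fubini's theorem proves item 3. ∎

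**Proof of Corollary 2.** Apply Theorem 3 with fixed $\delta$ and $\eta$, noting that $p/K^2\le p^{1/3}$ when $K\ge p^{1/3}$. The remainder divided by the best loss tends to zero in probability. Then let $\delta$ and $\eta$ tend to zero. ∎
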